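# Faithful Duality Gap Relaxation and Majorization Minimization for Hyperparameter Optimization: An Exact Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning the hyperparameters of a nonsmooth training problem is a bilevel program (BLP). It is commonly solved after relaxing lower-level optimality to a duality gap of at most $\epsilon$. However, KKT points of this relaxation can approach a local maximizer of the BLP. We determine when its local minimizers are the right ones. For convex semi-algebraic data and almost every linear perturbation, the local minimizers of the two problems are within Hausdorff distance $O(\sqrt\epsilon)$, provided that the second subderivatives of the training objective are quadratic on their domains outside a negligible set. We prove that this condition is also necessary, in the sense that every superlinear training loss violating it admits a model with spurious local minimizers on an open set of perturbations. The condition holds for the elastic net, the sparse group lasso, support vector machines and nuclear norm matrix completion. For these models, a randomly started and slightly damped majorization minimization algorithm converges almost surely to within $O(\sqrt\epsilon)$ of a strict local minimizer of the perturbed BLP.

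## 1 Introduction

The weights of the regularizers in a learning model are usually chosen by training on one data set and measuring the error on another. This leads to the bilevel program (BLP)

$$
\min_{x\in\mathbb R^n,\ \lambda\in\Lambda}\ L(x)\qquad\text{s.t.}\quad x\in\arg\min\ h_\lambda,\qquad h_\lambda:=l+\sum_{i=1}^\tau\lambda_iP_i. \tag{1}
$$

Here $L$ is the validation loss, $l$ is the training loss, and $P=(P_1,\dots,P_\tau)$ collects the regularizers. All are convex and may be nonsmooth. The lower-level (LL) solution may be nonunique and may jump as $\lambda$ varies.

Many algorithms replace LL optimality by the requirement that the LL duality gap be at most $\epsilon$. The relaxed problem is nonconvex and is solved only locally. We therefore ask whether its local solutions are close to local solutions of (1).

### 1.1 Related Work

The $\epsilon$-relaxation underlies the value function methods of Lin et al. (2014), Ye et al. (2023) and Gao et al. (2022). Chen et al. (2024) express it through Fenchel conjugates. Their algorithm LDMMA solves one conic program per iteration and converges to a KKT point of the relaxation. It is known that relaxed minimizers exist near the solution set of the BLP (Gao et al., 2022). This does not exclude relaxed local minimizers elsewhere.

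Recent work studies the limit as the relaxation vanishes. Bai et al. (2026) obtain C- and M-stationary limits for smooth data under constraint qualifications. Solla and Royset (2026) obtain stationary limits for composite LL problems under local regularity assumptions. Yang et al. (2026) obtain Clarke stationary limits by randomization. None of these notions implies local optimality. Kalmoun (2026) shows that local minimizers of a gap penalty can tend to a strict local maximizer. For strongly monotone smooth LL problems, he excludes this by a linear error bound or a square-root penalty.

The closest positive results concern complementarity constraints. Scholtes (2001) and Hu and Ralph (2004) show that second-order points of a relaxation have B-stationary limits, assuming linear independence and nonvanishing multipliers. Shikhman and Lämmel (2025) compare the Morse indices of the two problems. These results treat finitely many scalar complementarity pairs. Group norms and nuclear norms lead instead to conic complementarity (see Ding et al., 2014), and sums of regularizers can have nonunique dual solutions.

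Our use of linear perturbations follows Drusvyatskiy et al. (2016). Our analysis of the algorithm adapts the saddle avoidance arguments of Lee et al. (2019) and Davis and Drusvyatskiy (2022), from whom we take the idea of damping. The use of almost every step size follows Muşat and Boumal (2025).

### 1.2 Our Motivations and Contributions

One might expect a random linear perturbation to remove all spurious local minimizers. This is false, even for a strongly convex LL problem in one variable. The outcome depends on the second-order structure of the training objective, through a property that we call being *essentially cone-quadratic*. Table 1 gives examples.

**Table 1.** Training objectives and the condition of Definition 4.1.

| Model | Terms that are not $C^2$ | Condition |
|---|---|---|
| elastic net, fused lasso | $\ell_1$ norms | holds |
| sparse or overlapping group lasso | $\ell_1$ and $\ell_2$ norms | holds |
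| support vector machine | hinge loss | holds |
| least squares matrix completion | nuclear and group norms on separate blocks | holds |
| squared hinge model | squared hinge loss | can fail |

Our contributions are as follows.

- Under this condition, and for almost every linear perturbation, the relaxation neither creates nor loses local minimizers, up to a distance $O(\sqrt\epsilon)$. We assume no strong convexity, uniqueness, strict complementarity or constraint qualification.
- We prove a converse, which makes the condition an exact characterization of the training losses with this property.
- We show that a small modification of LDMMA almost surely approximates a strict local minimizer of the perturbed BLP.

## 2 Duality Gap Based Relaxation for BLP

The following assumption is in force throughout.

**Assumption 2.1.** The functions $L,l,P_i:\mathbb R^n\to\mathbb R$ are convex and semi-algebraic. The set $\Lambda\subset(0,\infty)^\tau$ is nonempty, compact, convex and semi-algebraic.

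Let $U$ be the open set of all $u$ such that $h_\lambda-\langle u,\cdot\rangle$ has bounded sublevel sets for every $\lambda\in\Lambda$. It contains $0$ when the training problems have nonempty bounded solution sets. A *perturbation* is a pair $\theta=(u,a)$ with $u\in U$ and $a=(c,d)\in\mathbb R^n\times\mathbb R^\tau$. For $z=(x,\lambda)$, put

$$
f_a(z)=L(x)+\langle a,z\rangle,\qquad G_u(z)=h_\lambda(x)-\langle u,x\rangle+h_\lambda^*(u).
$$

The gap $G_u$ is nonnegative. It vanishes exactly when $x$ belongs to $S_u(\lambda):=\arg\min\,(h_\lambda-\langle u,\cdot\rangle)$. For $\epsilon\ge0$, consider

$$
\min\ f_a(z)\qquad\text{s.t.}\quad z\in Z_\epsilon(u):=\{(x,\lambda):\lambda\in\Lambda,\ G_u(x,\lambda)\le\epsilon\}. \tag{2}
$$

The sets $Z_\epsilon(u)$ are compact, and are bounded locally uniformly in $(\epsilon,u)$. Let $\mathcal M_\epsilon(\theta)$ be the set of local minimizers of (2). For $\epsilon=0$, problem (2) is the BLP (1) with a linear term added at each level. For least squares losses with designs of full column rank, changing $u$ and $c$ amounts to changing the training and validation responses.

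**Definition 2.2.** The relaxation is *faithful at* $\theta$ if $\mathcal M_0(\theta)$ is finite and the Hausdorff distance $d_H(\mathcal M_\epsilon(\theta),\mathcal M_0(\theta))$ tends to zero as $\epsilon\downarrow0$.

## 3 Randomized Majorization Minimization Algorithm

By Fenchel duality, the convex function $F(x,\lambda):=l(x)-\langle u,x\rangle+h_\lambda^*(u)$ satisfies

$$
F(x,\lambda)=\min_{\rho}\ l(x)-\langle u,x\rangle+l^*\Big(u-\sum_i\rho_i\Big)+\sum_i\lambda_iP_i^*(\rho_i/\lambda_i). \tag{3}
$$

Following Chen et al. (2024), introduce $s=(x,\lambda,r)$ and the convex set $\mathcal C=\{s:\lambda\in\Lambda,\ P(x)\le r\}$. We also perturb the objective in $r$, by a vector $e\in(0,\infty)^\tau$. With $\hat a=(c,d,e)$, the relaxation becomes

$$
\min_{s\in\mathcal C}\ L(x)+\langle\hat a,s\rangle\qquad\text{s.t.}\quad F(x,\lambda)+\langle\lambda,r\rangle\le\epsilon. \tag{4}
$$

A local minimizer of (4) has $r=P(x)$, so it gives a local minimizer of (2) for the validation loss $L+\langle e,P\rangle$.

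Write $Ts=\lambda-r$. Given an anchor $\bar s$, let $R(\bar s)$ solve the convex problem

$$
\begin{aligned}
\min_{s\in\mathcal C}\quad& L(x)+\langle\hat a,s\rangle+\tfrac\beta2\|s-\bar s\|^2\\
\text{s.t.}\quad& F(x,\lambda)+\langle\lambda,r\rangle+\tfrac14\|T(s-\bar s)\|^2\le\epsilon.
\end{aligned}\tag{5}
$$

By (3), this is the LDMMA subproblem with the difference-of-squares majorant and no proximal term in $\rho$. It has the same conic representations.

**Algorithm 1** (randomized LDMMA). Input: $\epsilon,\beta>0$, $\alpha\in(0,1)$ and $\lambda^0\in\Lambda$.

1. Compute $y\in S_u(\lambda^0)$.
2. Draw $s^0$ uniformly from the ball of radius $\sqrt\epsilon$ about $(y,\lambda^0,P(y))$.
3. For $k=0,1,\dots$, set $s^{k+1}=(1-\alpha)s^k+\alpha R(s^k)$.

The factor $\alpha$ may be arbitrarily close to $1$.

## 4 Theoretical Investigations

Let $p:\mathbb R^n\to\mathbb R$ be convex and semi-algebraic, and let $v\in\partial p(x)$. Define

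$$
\Delta_t(\xi)=t^{-2}\big[p(x+t\xi)-p(x)-t\langle v,\xi\rangle\big].
$$

The minimum of $\Delta_t$ over any closed ball is semi-algebraic in $t$, so it has a limit in $[0,\infty]$ as $t\downarrow0$. Hence $\Delta_t$ epi-converges to a function $q_{x,v}$, which is half the second subderivative of $p$. This function is closed, convex, nonnegative and positively homogeneous of degree two.

Its domain $K_{x,v}$ is a convex cone, on which $p'(x;\xi)=\langle v,\xi\rangle$. Thus each $\xi\in K_{x,v}$ is normal to $\partial p(x)$ at $v$. In particular, the sum $v+\xi$ determines $v$ as its projection onto $\partial p(x)$.

**Definition 4.1.** The function $p$ is *cone-quadratic at* $(x,v)$ if there is a symmetric matrix $Q$ with $q_{x,v}(\xi)=\frac12\langle Q\xi,\xi\rangle$ on $K_{x,v}$. It is *essentially cone-quadratic* if, for every $x$, the set

$$
B_p(x)=\{v+\xi:\ v\in\partial p(x),\ \xi\in K_{x,v},\ p\text{ is not cone-quadratic at }(x,v)\}
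$$

has Lebesgue measure zero.

Second subderivatives of this form are familiar in sensitivity analysis and Newton methods (Shapiro, 2003; Ouyang and Milzarek, 2025). The next proposition collects the standard cases.

**Proposition 4.2.** Let $p$ be a sum of a $C^2$ convex function, finite convex polyhedral functions, and Euclidean norms of affine maps. It may also contain positive multiples of nuclear norms of disjoint blocks of variables that appear in no other nonsmooth term. Then $p$ is cone-quadratic at every $(x,v)$.

Our main result is the following.

**Theorem 4.3.** Suppose that $h_\lambda$ is essentially cone-quadratic for every $\lambda\in\Lambda$. Then, for almost every $\theta$, the set $\mathcal M_0(\theta)$ consists of finitely many strict local minimizers, and there are $C,\epsilon_0>0$ such that

$$
d_H\big(\mathcal M_\epsilon(\theta),\mathcal M_0(\theta)\big)\le C\sqrt\epsilon\qquad\text{for }0<\epsilon<\epsilon_0.
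$$

The hypothesis is necessary in the following sense.

**Theorem 4.4.** Let $l$ be convex and semi-algebraic, with $l(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. The following are equivalent.

(i) $l$ is essentially cone-quadratic.

(ii) For all $\tau$, all linear $P_i$, and all $L,\Lambda$ satisfying Assumption 2.1, the relaxation is faithful at almost every $\theta$.

If (i) fails, one can take $L(x)=\|x-\bar x\|_1$ for some $\bar x$ and let $\Lambda$ be a box. For an open set of $\theta$, a sequence of relaxed local minimizers with $\epsilon\downarrow0$ then converges to a point where the BLP has a tangent direction of strict descent.

Finally, Algorithm 1 finds the points to which Theorem 4.3 applies.

**Theorem 4.5.** Assume the hypothesis of Theorem 4.3. For almost every $(u,c,d,e)$ with $e>0$, there are $C,\epsilon_0>0$ with the following property. For every $\epsilon\in(0,\epsilon_0)$, every $\beta>0$, every $\lambda^0\in\Lambda$ and all but finitely many $\alpha\in(0,1)$, Algorithm 1 converges almost surely, at a linear rate, to a point $(x^*,\lambda^*,P(x^*))$. The pair $(x^*,\lambda^*)$ is within $C\sqrt\epsilon$ of a strict local minimizer of

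$$
\min_{x,\ \lambda\in\Lambda}\ L(x)+\langle c,x\rangle+\langle d,\lambda\rangle+\langle e,P(x)\rangle\qquad\text{s.t.}\quad x\in S_u(\lambda).
$$

The perturbation can be drawn from any density, however concentrated near zero. The constants depend on the instance, and the linear rate also depends on the parameters of the algorithm.

We outline the proof of Theorem 4.3. If it failed, there would be a smooth family of offending local minimizers, indexed by $\epsilon$ and $\theta$. Their objective values have an expansion $V_0(\theta)-2\kappa(\theta)\sqrt\epsilon+\cdots$. Local minimality makes $\kappa$ convex, to second order, in the directions of $a$ that leave the limit point fixed. Cone-quadratic structure supplies one such direction in which $\kappa^2$ has zero second derivative. Its first derivative must then vanish too, and this yields the sign conditions for optimality in the BLP. All proofs are in the appendix.

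## 5 Examples

In these examples $u=0$, $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

### 5.1 KKT Points Do Not Suffice

Take $l=\frac12(x-1)^2$, $P=|x|$, $L=0$, $\Lambda=[\frac12,2]$ and $a=(-1,-\frac12)$. The BLP objective is $-(1-\lambda)_+-\lambda/2$, which has a strict maximum at $\lambda=1$. The relaxation has the KKT point $x=\lambda-1=\sqrt{2\epsilon/3}$, with multiplier $1/(2x)$. It converges to this maximizer, and it persists under small perturbations.

With $a=(1,\frac12)$, the point $(0,1)$ minimizes the BLP, and $(0,1-\sqrt{2\epsilon})$ minimizes the relaxation for small $\epsilon$. The same distance occurs for all nearby $\theta$, so the rate in Theorem 4.3 is sharp.

### 5.2 A Squared Hinge Creates a Spurious Minimizer

Take $l=\frac12x^2+\frac12x_+^2-2x$, $P=x$, $L=|x|$, $\Lambda=[1,3]$ and $a=(4,2)$. The feasible curve of the BLP is $\lambda=2-x-x_+$. On it the objective equals $4+x$, which is strictly monotone.

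For $\lambda<2$ we have $G_0=(1-\lambda/2-x)^2-\frac12x_-^2$. Relaxed feasible points with $\lambda<2$ therefore satisfy

$$
f_a=4+|x|-4(1-\lambda/2-x)\ \ge\ 4+|x|-4\sqrt{\epsilon+x_-^2/2}.
$$

Hence $(0,2-2\sqrt\epsilon)$ is a strict local minimizer for all small $\epsilon$. Its limit is not even Clarke stationary for the BLP objective as a function of $\lambda$. This is the construction of Theorem 4.4 in one variable.

### 5.3 The Perturbation Is Needed

Take $l=\frac12\|x-(1,1)\|^2$, $P=\|x\|_1$, $L=0$, $\Lambda=[\frac12,2]$, $c=(1,-1)$ and $d=-\frac14$. The BLP objective is $-\lambda/4$.

Let $\sigma>0$ be small and put $t=1-\lambda\in(0,\sigma)$. Then $\min_x(\sigma f_a+G_0)$ equals $\frac12t^2-\frac34\sigma t$ plus a constant. So $t=3\sigma/4$ gives a local minimizer $z$ of $\sigma f_a+G_0$. Any such point lies in $\mathcal M_\epsilon$ for $\epsilon=G_0(z)$. As $\sigma\downarrow0$, these points approach $\lambda=1$, which is not a local minimizer of the BLP.

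## 6 Conclusion

We have characterized the training losses for which the duality gap relaxation generically preserves the local minimizers of hyperparameter selection. The standard sparse and low-rank models qualify. For them, the conic subproblems of LDMMA suffice to approximate a strict local minimizer of a slightly perturbed BLP. We do not estimate the threshold $\epsilon_0$. Hyperparameters that enter LL constraints fall outside (1) and are not covered.

## References

Bai, X., Zeng, S., and Zhang, J. (2026). Limiting stationarity of regularized gap-function reformulations for bilevel optimization with unbounded multipliers. arXiv:2607.17772.

Chen, H., Xu, H., Jiang, R., and So, A. M.-C. (2024). Lower-level duality based reformulation and majorization minimization algorithm for hyperparameter optimization. *AISTATS*.

Davis, D. and Drusvyatskiy, D. (2022). Proximal methods avoid active strict saddles of weakly convex functions. *Found. Comput. Math.*, 22.

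Ding, C., Sun, D., and Ye, J. J. (2014). First order optimality conditions for mathematical programs with semidefinite cone complementarity constraints. *Math. Program.*, 147.

Drusvyatskiy, D., Ioffe, A. D., and Lewis, A. S. (2016). Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.*, 26.

Drusvyatskiy, D. and Lewis, A. S. (2013). Semi-algebraic functions have small subdifferentials. *Math. Program.*, 140.

Gao, L. L., Ye, J. J., Yin, H., Zeng, S., and Zhang, J. (2022). Value function based difference-of-convex algorithm for bilevel hyperparameter selection problems. *ICML*.

Hu, X. M. and Ralph, D. (2004). Convergence of a penalty method for mathematical programming with complementarity constraints. *J. Optim. Theory Appl.*, 123.

Kalmoun, E. M. (2026). On local minimizers of the gap penalty for generalized bilevel programs. arXiv:2612.32369.

Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I., and Recht, B. (2019). First-order methods almost always avoid strict saddle points. *Math. Program.*, 176.

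Lin, G.-H., Xu, M., and Ye, J. J. (2014). On solving simple bilevel programs with a nonconvex lower level program. *Math. Program.*, 144.

McLinden, L. and Bergstrom, R. C. (1981). Preservation of convergence of convex sets and functions in finite dimensions. *Trans. Amer. Math. Soc.*, 268.

Muşat, A.-A. and Boumal, N. (2025). Gradient descent avoids strict saddles with a simple line-search method too. Preprint.

Ouyang, W. and Milzarek, A. (2025). A trust region-type normal map-based semismooth Newton method for nonsmooth nonconvex composite optimization. *Math. Program.*

Pawłucki, W. (1984). Le théorème de Puiseux pour une application sous-analytique. *Bull. Polish Acad. Sci. Math.*, 32.

Rockafellar, R. T. and Wets, R. J.-B. (1998). *Variational Analysis*. Springer.

Scholtes, S. (2001). Convergence properties of a regularization scheme for mathematical programs with complementarity constraints. *SIAM J. Optim.*, 11.

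Shapiro, A. (2003). On a class of nonsmooth composite functions. *Math. Oper. Res.*, 28.

Shikhman, V. and Lämmel, S. (2025). On stability of the Scholtes regularization for mathematical programs with complementarity constraints. arXiv:2501.07383.

Shub, M. (1987). *Global Stability of Dynamical Systems*. Springer.

Solla, M. and Royset, J. O. (2026). Optimistic bilevel optimization with composite lower-level problem. arXiv:2602.05417.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

Yang, Z., Jiang, R., and Yue, M.-C. (2026). Clarke stationarity for optimistic and pessimistic bilevel optimization with nonunique lower solutions. arXiv:2612.13051.

Ye, J. J., Yuan, X., Zeng, S., and Zhang, J. (2023). Difference of convex algorithms for bilevel programs with applications in hyperparameter selection. *Math. Program.*, 198.

## A Proofs in Section 4

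Appendix A proves the three theorems, and Appendix B proves Proposition 4.2. We use the following standard facts.

**(T1)** Sets defined by first-order formulas from semi-algebraic data are semi-algebraic. They admit semi-algebraic selections and finite partitions into smooth manifolds, and they obey the fiber dimension formula. Such a set has measure zero exactly when it has empty interior. Univariate semi-algebraic functions have one-sided limits (van den Dries, 1998).

**(T2)** Let $\Phi$ be a bounded semi-algebraic map on $(0,1)\times W$, where $W$ is an open ball. There are an integer $k\ge1$, a number $t_0>0$ and an open ball $W'\subset W$ such that $\Phi(t^k,\theta)$ extends analytically from $(0,t_0)\times W'$ to $(-t_0,t_0)\times W'$ (Pawłucki, 1984). The resulting expansion can be differentiated term by term.

**(T3)** The subdifferential of a semi-algebraic function on $\mathbb R^m$ has a graph of dimension at most $m$ (Drusvyatskiy and Lewis, 2013).

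**(T4)** Epi-convergence is preserved by adding continuous functions that converge locally uniformly. Under epi-convergence to a proper function, a convergent sequence of minimizers tends to a minimizer, and the minimum values converge. For closed convex functions whose limit has a unique minimizer, minimizers converge to it (Rockafellar and Wets, 1998, Chapter 7). Sums of two epi-convergent convex sequences epi-converge if $0$ is interior to the difference of the limit domains (McLinden and Bergstrom, 1981).

### A.1 Two Lemmas

The first lemma makes the KKT conditions of Chen et al. (2024) explicit and derives a global inequality from them.

**Lemma A.1.** Let $\epsilon>0$ and $z=(x,\lambda)\in\mathcal M_\epsilon(\theta)$. There exist $\mu\ge0$, $y\in S_u(\lambda)$ and $g\in\partial L(x)$ such that $\mu G_u(z)=\mu\epsilon$ and

$$
-(c+g)\in\mu\big(\partial h_\lambda(x)-u\big),\qquad \mu\big(P(y)-P(x)\big)-d\in N_\Lambda(\lambda). \tag{6}
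$$

Moreover, every $z'=(x',\lambda')\in Z_{\epsilon'}(u')$ satisfies

$$
f_a(z')\ge f_a(z)-\mu(\epsilon'-\epsilon)+\mu\langle u'-u,y-x'\rangle+\mu\langle\lambda'-\lambda,P(x')-P(x)\rangle. \tag{7}
$$

*Proof.* Write

$$
G_u(z')=\big[h_\lambda(x')-\langle u,x'\rangle\big]+\big[\langle\lambda'-\lambda,P(x)\rangle+h^*_{\lambda'}(u)\big]+\langle\lambda'-\lambda,P(x')-P(x)\rangle.
$$

The brackets are convex in $x'$ and $\lambda'$, respectively. The last term has strict derivative zero at $z$.

By Danskin's theorem, the subdifferential of $\lambda'\mapsto h^*_{\lambda'}(u)$ at $\lambda$ is $-\operatorname{conv}P(S_u(\lambda))$. Since $\lambda>0$, each $P_i$ is affine on $S_u(\lambda)$, so the convex hull is redundant. The Fritz John conditions now give (6). Indeed, a zero multiplier on the objective would force both $G_u(z)=\epsilon$ and $x\in S_u(\lambda)$, which is impossible.

Put $\Sigma=h_\lambda(x')-h_\lambda(x)-\langle u,x'-x\rangle$. By (6) and convexity,

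$$
f_a(z')-f_a(z)\ge-\mu\Sigma+\mu\langle\lambda'-\lambda,P(y)-P(x)\rangle.
$$

Comparing $x'$ with $y$ in the LL problem for $(u',\lambda')$ gives

$$
\epsilon'\ge \Sigma+G_u(z)+\langle\lambda'-\lambda,P(x')-P(y)\rangle+\langle u'-u,y-x'\rangle.
$$

Combining these two inequalities proves (7). ∎

For the second lemma, fix $(\bar x,\bar\lambda)\in Z_0(u)$. Let $\Delta_t$, $q$ and $K$ be the objects of Section 4 for $h_{\bar\lambda}$ at $(\bar x,u)$. Write $u=g_0+\sum_i\bar\lambda_ig_i$ with $g_0\in\partial l(\bar x)$ and $g_i\in\partial P_i(\bar x)$. Let $J$ be the matrix with columns $g_1,\dots,g_\tau$.

**Lemma A.2.** We have $P'(\bar x;\xi)=J^\top\xi$ for $\xi\in K$. Suppose that, along a sequence $t\downarrow0$,

$$
u+tb_t\in\partial h_{\bar\lambda+t\eta_t}(\bar x+t\xi_t),\qquad(\xi_t,\eta_t,b_t)\to(\xi,\eta,b).
$$

Then $\xi\in K$ and $\Delta_t(\xi_t)\to q(\xi)$. If $h_{\bar\lambda}$ is cone-quadratic at $(\bar x,u)$ with matrix $Q$, then also

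$$
Q\xi+J\eta-b\in K^+,\qquad\langle Q\xi+J\eta-b,\xi\rangle=0,
$$

where $K^+=\{\zeta:\langle\zeta,\xi'\rangle\ge0\text{ for all }\xi'\in K\}$.

*Proof.* On $K$ we have $h'_{\bar\lambda}(\bar x;\xi)=\langle u,\xi\rangle$. Since $\bar\lambda>0$, each inequality $P_i'(\bar x;\xi)\ge\langle g_i,\xi\rangle$ must be an equality there.

The point $\xi_t$ minimizes

$$
\Delta_t(\cdot)+t^{-1}\langle\eta_t,P(\bar x+t\,\cdot)-P(\bar x)\rangle-\langle b_t,\cdot\rangle.
$$

The last two terms converge locally uniformly. By (T4), $\xi$ minimizes $q+\langle J\eta-b,\cdot\rangle$ and the values converge. The final assertion is the optimality condition over the convex cone $K$. ∎

### A.2 Proof for Theorem 4.3

If $z\in\mathcal M_0(\theta)$, then $-a$ is a subgradient at $z$ of $L$ plus the indicator of $Z_0(u)$. By (T3), $\mathcal M_0(\theta)$ is finite for almost every $\theta$. Its elements are then strict, because a nearby feasible point with the same value would be another local minimizer. This paragraph does not use the cone-quadratic hypothesis.

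Let

$$
\delta(\epsilon,\theta)=\sup_{z\in\mathcal M_\epsilon(\theta)}\operatorname{dist}(z,\mathcal M_0(\theta)).
$$

We claim that $\delta=O(\sqrt\epsilon)$ for almost every $\theta$. Otherwise, by (T1), $\delta/\sqrt\epsilon\to\infty$ at every point of some open ball $W$. Choose a semi-algebraic selection $z(\epsilon,\theta)\in\mathcal M_\epsilon(\theta)$ at distance at least $\delta/2$ from $\mathcal M_0(\theta)$.

We will show that, on a smaller ball, this selection converges at rate $O(\sqrt\epsilon)$ to an element of $\mathcal M_0(\theta)$. That is a contradiction. Below, "shrinking" means replacing $W$ by a smaller open ball.

**Step 1: expansion of the value.** Put $V(\epsilon,\theta)=f_a(z(\epsilon,\theta))$. After shrinking, $z$ and $V$ have the expansions of (T2). Take $\mu,y,g$ from Lemma A.1. Applying (7) to nearby members of the selection bounds $V$ below by an affine function, up to a second-order error. As $V$ is smooth, this gives

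$$
\nabla_aV=z,\qquad\partial_\epsilon V=-\mu,\qquad\nabla_uV=\mu(y-x). \tag{8}
$$

The first inclusion in (6) gives $\mu\epsilon=\mu G_u(z)\le\langle c+g,y-x\rangle$. Hence

$$
\mu^2\epsilon\le\langle c+g,\nabla_uV\rangle.
$$

The right side stays bounded as $\epsilon\downarrow0$, by (T2). Thus $\partial_\epsilon V=O(\epsilon^{-1/2})$, and the expansion of $V$ has no power strictly between $0$ and $1/2$:

$$
V=V_0(\theta)-2\kappa(\theta)\sqrt\epsilon+o(\sqrt\epsilon),\qquad\kappa=\lim_{\epsilon\downarrow0}\mu\sqrt\epsilon\ge0. \tag{9}
$$

The functions $V_0$ and $\kappa$ are analytic and semi-algebraic. Define

$$
\bar z=(\bar x,\bar\lambda)=\nabla_aV_0,\qquad w=\nabla_uV_0,\qquad H=\nabla^2_{aa}V_0=D_a\bar z.
$$

Then

$$
z=\bar z-2\sqrt\epsilon\,\nabla_a\kappa+o(\sqrt\epsilon),\qquad\mu(y-x)\to w,\qquad D_aw=(D_u\bar z)^\top. \tag{10}
$$

In particular, $\bar z\in Z_0(u)$, $V_0=f_a(\bar z)$, and $z-\bar z=O(\sqrt\epsilon)$.

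The feasible set of (2) does not depend on $a$. By local minimality, for fixed $(\epsilon,u)$ the function

$$
a'\mapsto f_a(z(\epsilon,u,a'))=V(a')+\langle a-a',\nabla_aV(a')\rangle
$$

has a local minimum at $a'=a$. Its Hessian there is $-\nabla^2_{aa}V$, so $\nabla^2_{aa}V\preceq0$. Differentiating (9) twice yields

$$
H\preceq0,\qquad\langle\nabla^2_{aa}\kappa\,\dot a,\dot a\rangle\ge0\quad\text{for }\dot a\in\ker H. \tag{11}
$$

Steps 2–5 prove the first-order estimate

$$
f_a(z')\ge f_a(\bar z)-o(\|z'-\bar z\|)\qquad\text{as }z'\to\bar z\text{ in }Z_0(u). \tag{12}
$$

After shrinking, either $\kappa\equiv0$ or $\kappa>0$ on $W$.

**Step 2: the case $\kappa\equiv0$.** Put $t=\|z'-\bar z\|$ and apply (7) with $\epsilon=t^2$, $\epsilon'=0$ and $u'=u$. We have $V=V_0+o(t)$, $\mu=o(1/t)$ and $\|z'-z\|=O(t)$. Since $P$ is locally Lipschitz, (12) follows.

In Steps 3–5 we assume $\kappa>0$.

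**Step 3: the limit is cone-quadratic.** Now $\mu\to\infty$, and (10) gives

$$
\mu(z-\bar z)\to(\xi,\eta):=-\nabla_a(\kappa^2),\qquad\mu(y-\bar x)\to\xi+w. \tag{13}
$$

Let $\bar g\in\partial L(\bar x)$ be a cluster point of $g$. Apply Lemma A.2 with $t=1/\mu$, first to $x$ with $b=-(c+\bar g)$ and then to $y$ with $b=0$. This shows that $\xi$ and $\xi+w$ lie in $K$.

Shrink so that $\operatorname{rank}H$, $\operatorname{rank}D\bar z$ and $\dim K$ are constant. By the constant rank theorem, every $\dot a\in\ker H$ is tangent to a smooth curve through $\theta$ on which $u$ and $\bar z$ are constant. Call this a *fiber curve*. The objects $q$ and $K$ are constant along it.

On a fiber curve, $w$ stays in $\operatorname{span}K$. By (10), for $k\in K^\perp$ and $\dot a\in\ker H$,

$$
\langle D_u\bar z\,k,\dot a\rangle=\langle k,D_aw\,\dot a\rangle=0.
$$

So $D_u\bar z\,k\in\operatorname{range}H$. In other words, every $k\in K^\perp$ is the $u$-component of a vector in $\ker D\bar z$. The level manifold of $\bar z$ through $\theta$ therefore projects onto a set of vectors $u'$ of dimension at least $n-\dim K$.

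Suppose that $h_{\bar\lambda}$ failed to be cone-quadratic at $(\bar x,u)$ on an open subset of $W$, and shrink to that subset. Each of these $u'$ would be a subgradient of the same function at the same point at which the property fails. Each would carry a cone of dimension $\dim K$. Since $(u',\xi')\mapsto u'+\xi'$ is injective, $B_{h_{\bar\lambda}}(\bar x)$ would have dimension $n$, contrary to the hypothesis.

After shrinking, the cone-quadratic property thus holds throughout $W$. Lemma A.2 now gives

$$
c+\bar g+Q\xi+J\eta\in K^+,\qquad\zeta:=Q(\xi+w)+J\eta\in K^+,\qquad\langle\zeta,\xi+w\rangle=0. \tag{14}
$$

Passing to the limit in the second inclusion of (6) gives

$$
J^\top w-d\in N_\Lambda(\bar\lambda). \tag{15}
$$

Finally, $\mu^2\epsilon=\mu^2[h_\lambda(x)-h_\lambda(y)-\langle u,x-y\rangle]$. Its limit is

$$
\kappa^2=q(\xi)-q(\xi+w)-\langle J\eta,w\rangle=\tfrac12\langle Qw,w\rangle+\langle\zeta,\xi\rangle. \tag{16}
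$$

**Step 4: the term $\langle\zeta,\xi\rangle$ vanishes.** Let $(\dot x,\dot\lambda)=D\bar z\,(\dot u,\dot a)$ for an arbitrary direction $(\dot u,\dot a)$. Apply Lemma A.2 to the points $\bar z(\theta\pm t(\dot u,\dot a))$, with $b=\pm\dot u$. We obtain

$$
\pm\dot x\in K,\qquad\pm(Q\dot x+J\dot\lambda-\dot u)\in K^+. \tag{17}
$$

Put $a_*=(\zeta,0)$. Since $\zeta\in K^+$, (17) shows that $a_*$ is orthogonal to the range of $D\bar z$. Therefore $Ha_*=0$ and $D_aw\,a_*=0$.

Follow a fiber curve with tangent $a_*$, keeping the vector $\zeta$ fixed. The quantity $\langle\zeta,\xi+w\rangle$ is nonnegative along the curve and zero at $\theta$. Its derivative at $\theta$ therefore vanishes. Since $D_aw\,a_*=0$, we get $\langle\zeta,D_a\xi\,a_*\rangle=0$. By (13), this says

$$
0=\langle\nabla^2_{aa}(\kappa^2)\,a_*,a_*\rangle=2\kappa\,\langle\nabla^2_{aa}\kappa\,a_*,a_*\rangle+2\langle\nabla_a\kappa,a_*\rangle^2.
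$$

Both terms are nonnegative by (11). Hence $\langle\nabla_a\kappa,a_*\rangle=0$, which means $\langle\zeta,\xi\rangle=0$.

**Step 5: the sign conditions.** By (16), $\kappa^2=\frac12\langle Qw,w\rangle$ throughout $W$. Differentiate this along fiber curves, on which the same $Q$ can be used. By (10) and (13),

$$
-\langle(\xi,\eta),\dot a\rangle=\langle D_u\bar z\,Qw,\dot a\rangle\qquad\text{for all }\dot a\in\ker H.
$$

Thus $(\xi,\eta)=D\bar z\,(-Qw,\dot a')$ for some $\dot a'$. Now (17) gives $\pm\xi\in K$ and $\pm\zeta\in K^+$. Together with $\xi+w\in K$ and (14), this yields

$$
w\in K,\qquad c+\bar g-Qw\in K^+.
$$

Let $(\xi',\eta')$ be tangent to $Z_0(u)$ at $\bar z$. Lemma A.2 gives $\xi'\in K$ and $Q\xi'+J\eta'\in K^+$. Also $\langle d,\eta'\rangle\ge\langle w,J\eta'\rangle$ by (15). Therefore

$$
f_a'(\bar z;\xi',\eta')\ge\langle c+\bar g-Qw,\xi'\rangle+\langle w,Q\xi'+J\eta'\rangle\ge0.
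$$

As $f_a$ is locally Lipschitz, this proves (12).

**Step 6: from stationarity to minimality.** Let $\omega(t,\theta)$ be the smallest number $\omega\ge0$ such that

$$
f_a(z')\ge f_a(\bar z)-\omega\|z'-\bar z\|\qquad\text{for all }z'\in Z_0(u)\text{ with }\|z'-\bar z\|\le t.
$$

It is bounded and semi-algebraic, and it tends to zero with $t$ by (12). By (T2), the convergence is uniform after shrinking.

Fix $(u,a)\in W$ and suppress $u$ from the notation. Choose $\varrho>0$ so that the closed ball of radius $\varrho$ about $a$ stays in $W$. On this ball $V_0$ is concave by (11). Choose $t_0>0$ with $\omega(t_0,\cdot)\le\varrho$.

Let $z'\in Z_0(u)$ satisfy $\|z'-\bar z(a)\|\le t_0$. Let $a'$ maximize $V_0(a')-\langle a',z'\rangle$ over the ball, and put $t=\|\bar z(a')-z'\|$. The vector $\bar z(a')-z'$ is normal to the ball at $a'$. With concavity of $V_0$, this gives

$$
\varrho t=\langle\bar z(a')-z',a'-a\rangle\le\langle\bar z(a)-z',a'-a\rangle\le\varrho t_0.
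$$

So $t\le t_0$, and

$$
f_a(z')-f_a(\bar z(a'))=f_{a'}(z')-f_{a'}(\bar z(a'))+\varrho t\ge0.
$$

Concavity also gives

$$
f_a(\bar z(a'))=V_0(a')+\langle a-a',\nabla_aV_0(a')\rangle\ge V_0(a)=f_a(\bar z(a)).
$$

Hence $\bar z(a)\in\mathcal M_0(\theta)$. This is the desired contradiction, and the claim is proved.

**Step 7: no minimizer is lost.** Let $\theta$ be such that $\mathcal M_0(\theta)$ is finite and the claim holds. Given $\bar z\in\mathcal M_0(\theta)$, take a closed ball about $\bar z$ in which it is the unique minimizer over $Z_0(u)$. By compactness, minimizers over the intersection of this ball with $Z_\epsilon(u)$ converge to $\bar z$. For small $\epsilon$, they belong to $\mathcal M_\epsilon(\theta)$ and have $\bar z$ as their nearest point in $\mathcal M_0(\theta)$. Their distance to $\bar z$ is therefore $O(\sqrt\epsilon)$. ∎

### A.3 Proof for Theorem 4.4

Adding a linear function does not affect Definition 4.1. So (i) implies (ii) by Theorem 4.3. Suppose now that $B_l(\bar x)$ has positive measure, and translate so that $\bar x=0$.

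**Step 1: the model.** Consider the subgradients $v\in\partial l(0)$ at which $l$ is not cone-quadratic. Partition them into manifolds on which $\dim K_{0,v}$ is constant. On one of these manifolds, $M$, we have $\dim M+\dim K_{0,v}=n$. The cone $K_{0,v}$ is normal to $\partial l(0)\supset M$, so

$$
E_v:=\operatorname{span}K_{0,v}=(T_vM)^\perp.
$$

Fix $\bar v\in M$, and put $E=E_{\bar v}$ and $\tau=\dim E\ge1$. Shrink $M$ about $\bar v$ so that $E_v\oplus E^\perp=\mathbb R^n$ for all $v\in M$. Let the columns of $B$ be an orthonormal basis of $E$, and take

$$
P(x)=B^\top x,\qquad\Lambda=[1,3]^\tau,\qquad L(x)=\|x\|_1.
$$

The vectors $u=v+B\bar\lambda$ with $v\in M$ and $\bar\lambda\in(1,3)^\tau$ form an open set. For each such $u$, we will find an open set of $a$ with the behavior stated in the theorem. By Fubini's theorem and (T1), this gives an open set of $\theta$. Since $\mathcal M_0(\theta)$ is finite almost everywhere, (ii) then fails.

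Fix $u=v+B\bar\lambda$. Put $p=l-l(0)-\langle v,\cdot\rangle\ge0$, $q=q_{0,v}$ and $K=K_{0,v}$. Use the variable $\rho=B(\bar\lambda-\lambda)$, which ranges over a neighborhood of $0$ in $E$. Each $d$ equals $B^\top w$ for a unique $w\in E_v$. Up to an additive constant in $f_a$,

$$
f_a=\|x\|_1+\langle c,x\rangle-\langle w,\rho\rangle,\qquad G_u=p(x)+p^*(\rho)-\langle\rho,x\rangle.
$$

**Step 2: an asymmetric pair.** Let $\mathcal D$ be the set of points in the relative interior of $K$ near which $q|_{E_v}$ is $C^1$. It is a cone, open in $E_v$ and dense in $K$. For $w\in\mathcal D$, the set $\partial q(w)$ is a translate of $E_v^\perp$. It therefore meets $E$ in a single point $b(w)$. The map $b$ is continuous and positively homogeneous, and $\langle b(w),w\rangle=2q(w)$.

Suppose that $\langle b(w),w'\rangle=\langle b(w'),w\rangle$ for all $w,w'\in\mathcal D$. Letting $w'$ run over a basis of $E_v$ contained in $\mathcal D$ shows that the gradient of $q|_{E_v}$ is linear on $\mathcal D$. Then $q$ agrees with a quadratic form on $\mathcal D$, and hence on $K$, because $q$ is closed and convex. This contradicts $v\in M$. So there exist $w,w'\in\mathcal D$ with

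$$
\langle b(w),w'\rangle<\langle b(w'),w\rangle.
$$

We have $q(w)>0$. Otherwise $b(w)=0$, and the inequality $0=q(tw)\ge q(w')+\langle b(w'),tw-w'\rangle$ for all $t>0$ would give $\langle b(w'),w\rangle\le0$.

After multiplying $w$ by a large constant,

$$
2\|w'\|_1+\langle b(w),w'\rangle-\langle b(w'),w\rangle<0. \tag{18}
$$

Choose $c$ with $\|c-b(w)\|_\infty<1$. All these conditions are open in $(c,w)$, and hence in $a$.

**Step 3: curves of LL solutions.** Let $\xi_t$ minimize $\Delta_t=t^{-2}p(t\,\cdot)$ over $w+E^\perp$. There is $b_t\in E\cap\partial\Delta_t(\xi_t)$, so that $tb_t\in\partial p(t\xi_t)$.

The origin is interior to $K-w-E^\perp$, and $K\cap(w+E^\perp)=\{w\}$. By (T4), $\xi_t\to w$ and $\Delta_t(\xi_t)\to q(w)$.

Pass to the limit in the subgradient inequality for $b_t$, using epi-convergence. Every cluster point of $b_t$ lies in $E\cap\partial q(w)$. If $b_t$ were unbounded, a normalized subsequence would converge to a unit vector in $E\cap N_K(w)=E\cap E_v^\perp=\{0\}$. Thus $b_t\to b(w)$.

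The same construction for $w'$ shows that $(w',b(w'))$ is tangent to the feasible set of the BLP at $(x,\rho)=(0,0)$. The derivative of $f_a$ in this direction is

$$
\|w'\|_1+\langle c,w'\rangle-\langle w,b(w')\rangle,
$$

which is negative by (18) and the choice of $c$.

**Step 4: spurious minimizers.** Write

$$
tf_a+G_u=\big[p(x)+t\|x\|_1+\langle tc-\rho,x\rangle\big]+\big[p^*(\rho)-t\langle w,\rho\rangle\big].
$$

On $E$, the second bracket equals $p^*(\rho)-\langle t\xi_t,\rho\rangle$, so it is minimized at $\rho=tb_t$. For small $t$ and $\rho$ near $tb_t$, we have $\|tc-\rho\|_\infty<t$. The first bracket is then nonnegative, and it vanishes at $x=0$.

Hence $(0,tb_t)$ locally minimizes $tf_a+G_u$. It is therefore a local minimizer of (2) for

$$
\epsilon=p^*(tb_t)=t^2\big(\langle b_t,\xi_t\rangle-\Delta_t(\xi_t)\big)=t^2\big(q(w)+o(1)\big)>0.
$$

These points converge to $(0,0)$, where Step 3 found a descent direction. ∎

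### A.4 Proof for Theorem 4.5

Let $\mathcal F$ be the compact feasible set of (4), and let $\Psi(\bar s)$ be the optimal value of (5). Let $\Omega$ be the open set of anchors for which some point of $\mathcal C$ satisfies the inequality in (5) strictly. By Slater's condition and strong convexity, $R$ is single-valued and continuous on $\Omega$.

**Step 1: descent.** The initial ball lies in $\Omega$, since its center has zero gap and $\|T\|^2=2$. Also $\mathcal F\subset\Omega$. To see this, move a fraction $t$ of the way from $(x,\lambda,r)\in\mathcal F$ to $(y,\lambda,P(y))$, where $y\in S_u(\lambda)$. The left side of the constraint in (5) is then at most $(1-t)\epsilon+O(t^2)$.

Suppose $s^k\in\Omega$. Since $R(s^k)-s^{k+1}=(1-\alpha)(R(s^k)-s^k)$, the point $R(s^k)$ is feasible for the anchor $s^{k+1}$. It is strictly feasible unless $Ts^{k+1}=Ts^k$, in which case the constraint is unchanged. Either way $s^{k+1}\in\Omega$, and

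$$
\Psi(s^{k+1})\le\Psi(s^k)-\tfrac\beta2\alpha(2-\alpha)\|R(s^k)-s^k\|^2.
$$

The iterates are bounded and $R(s^k)-s^k\to0$. Every cluster point therefore lies in $\mathcal F$ and is a fixed point of $R$.

**Step 2: finitely many fixed points.** Put $m=n+2\tau$ and $\chi(s)=\langle\lambda,r\rangle$. Let $\varphi(s,t)=L(x)$ if $s\in\mathcal C$ and $F(x,\lambda)\le t$, and let $\varphi=+\infty$ otherwise. This function is closed, convex and nonincreasing in $t$.

Write the points of $\Gamma=\operatorname{gph}\partial\varphi$ as $(s,t,\nu,-\mu)$, where $\mu\ge0$. By Minty's parametrization, $\Gamma$ is homeomorphic to $\mathbb R^{m+1}$. Being semi-algebraic, it is a smooth manifold of that dimension outside a closed subset $\Gamma_0$ of dimension at most $m$.

Put $A_\mu=\beta I+\frac\mu2T^\top T$. For $\bar s\in\Omega$, the KKT conditions say that $s=R(\bar s)$ exactly when some point of $\Gamma$ satisfies

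$$
\nu+\mu\nabla\chi(s)+A_\mu(s-\bar s)=-\hat a,\qquad t+\chi(s)+\tfrac14\|T(s-\bar s)\|^2=\epsilon. \tag{19}
$$

Thus fixed points come from preimages of $(\hat a,\epsilon)$ under the map

$$
\Theta:\Gamma\to\mathbb R^{m+1},\qquad\Theta=\big(-\nu-\mu\nabla\chi(s),\ t+\chi(s)\big).
$$

The union of $\Theta(\Gamma_0)$ and the critical values of $\Theta$ is a semi-algebraic null set, independent of $\beta$. For almost every $\hat a$, the pair $(\hat a,\epsilon)$ lies in it for only finitely many $\epsilon$. Choose $\epsilon_0$ below all the positive ones.

For $\epsilon<\epsilon_0$, the preimage is discrete and semi-algebraic, hence finite. Since $s^{k+1}-s^k\to0$, the iterates converge to a single fixed point.

**Step 3: local dynamics.** Linearize (19) at a fixed point $s^*$, with anchor variation $\dot{\bar s}$:

$$
\dot\nu+\dot\mu\nabla\chi+(\mu\nabla^2\chi+A_\mu)\dot s=A_\mu\dot{\bar s},\qquad\dot t+\langle\nabla\chi,\dot s\rangle=0.
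$$

Monotonicity of $\partial\varphi$ gives $\langle\dot\nu,\dot s\rangle-\dot\mu\dot t\ge0$. Also $\mu\nabla^2\chi+A_\mu\succeq\beta I$. Pairing the first equation with $\dot s$ yields

$$
\beta\|\dot s\|^2\le\langle A_\mu\dot{\bar s},\dot s\rangle. \tag{20}
$$

If $\dot{\bar s}=0$, then $\dot s=0$, so the whole variation lies in $\ker D\Theta=\{0\}$. By the implicit function theorem, $R$ and its multipliers are smooth near $s^*$. If $\dot s=\dot{\bar s}$, the variation again lies in $\ker D\Theta$. Hence $1$ is not an eigenvalue of $DR(s^*)$.

Along a smooth curve in $\Gamma$, the derivative of $\varphi$ is $\langle\nu,\dot s\rangle-\mu\dot t$. With (19), this gives $\nabla\Psi(\bar s)=A_\mu(\bar s-R(\bar s))$, and so

$$
\nabla^2\Psi(s^*)=A_\mu\big(I-DR(s^*)\big).
$$

Thus $DR(s^*)$ is self-adjoint for the inner product defined by $A_\mu$. Its eigenvalues are nonnegative by (20). There are two cases.

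- *All eigenvalues are below $1$.* Then the iteration contracts near $s^*$, and $\nabla^2\Psi(s^*)\succ0$. On $\mathcal F$, the objective of (4) is at least $\Psi$, with equality at $s^*$. So $s^*$ is a strict local minimizer of (4).
- *Some eigenvalue exceeds $1$.* Then $R_\alpha=(1-\alpha)I+\alpha R$ is a local diffeomorphism with an expanding direction. By the center-stable manifold theorem (Shub, 1987, Theorem III.7), the points whose orbits remain near $s^*$ form a null set.

**Step 4: avoiding the second case.** The semi-algebraic map $R$ is $C^1$ on an open subset of $\Omega$ of full measure. At each point of this subset, $\det((1-\alpha)I+\alpha DR)$ is a nonzero polynomial in $\alpha$. By Fubini's theorem and (T1), for all but finitely many $\alpha$, the map $R_\alpha$ is a local diffeomorphism almost everywhere. Preimages of null sets under $R_\alpha$ are then null.

The starting points that converge to a fixed point of the second kind thus lie in a countable union of null sets. Almost surely, the iterates converge linearly to a local minimizer of (4). Apply Theorem 4.3 to the validation loss $L+\langle e,P\rangle$, and use Fubini's theorem in $e$. ∎

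## B Cone-Quadratic Structure of Different Models

We prove Proposition 4.2 using the decompositions of Shapiro (2003). We claim that, near any point $x$,

$$
p(x+\xi)=\phi(\xi)+\psi(\Xi(\xi)), \tag{21}
$$

where $\phi$ and $\Xi$ are $C^2$, $\Xi(0)=0$, $D\Xi(0)$ is onto, and $\psi$ is finite and sublinear.

### B.1 Polyhedral Terms and Group Norms

A finite polyhedral function is locally a constant plus a sublinear function of $\xi$. The Euclidean norm of an affine map is smooth near $x$ if the map is nonzero there, and is sublinear in $\xi$ otherwise. Any sum of these terms and a $C^2$ function therefore has the form (21), with $\Xi$ the identity.

### B.2 Nuclear Norms

Let $\bar X$ have rank $k$. For $X$ near $\bar X$, the sum of the $k$ largest singular values is analytic. The orthogonal complements of the leading left and right singular subspaces have analytic orthonormal bases $U_1(X)$ and $U_2(X)$. The remaining singular values sum to $\|U_1(X)^\top XU_2(X)\|_*$.

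The map $X\mapsto U_1(X)^\top XU_2(X)$ vanishes at $\bar X$. Its derivative there is $\xi\mapsto U_1(\bar X)^\top\xi\,U_2(\bar X)$, which is onto. Taking products over the disjoint blocks proves (21).

### B.3 The Second Subderivative

Let $v\in\partial p(x)$. Then $v=\nabla\phi(0)+D\Xi(0)^\top\pi$ for some $\pi\in\partial\psi(0)$. Put $\psi_\pi=\psi-\langle\pi,\cdot\rangle\ge0$, and let $Q$ be the Hessian of $\phi+\langle\pi,\Xi\rangle$ at $0$. Locally uniformly in $\xi$,

$$
\Delta_t(\xi)=\tfrac12\langle Q\xi,\xi\rangle+o(1)+t^{-1}\psi_\pi\big(\Xi(t\xi)/t\big).
$$

Let $K=\{\xi:\psi_\pi(D\Xi(0)\xi)=0\}$. The last term is nonnegative, and it tends to $+\infty$ locally uniformly outside $K$. For $\xi\in K$, surjectivity gives $\xi_t\to\xi$ with $\Xi(t\xi_t)=tD\Xi(0)\xi$, and the last term vanishes at $\xi_t$. Hence $q_{x,v}$ equals $\frac12\langle Q\xi,\xi\rangle$ on $K$ and $+\infty$ elsewhere. ∎
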